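# A Short Proof of Mangasarian's Characterizations of Bounded Solutions of Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Mangasarian gave sixteen conditions that are equivalent for a linear complementarity problem with a copositive plus matrix, the first eight being equivalent for every matrix. They include strict feasibility, nonemptiness and boundedness of the solution set, and solvability under all small perturbations of the data. His proof relies on Lemke's algorithm and on a perturbation theorem of Doverspike. We prove the whole theorem from Brouwer's fixed point theorem and elementary convexity. One strict inequality, on one sphere, gives solvability of every nearby problem and a uniform bound on all solutions of the nearby copositive problems. No pivoting, degree theory or limit of approximate solutions is used.

## 1. Introduction

The aim of this note is to give a short and complete proof of the main theorem of Mangasarian [14, Theorem 2]. For a real $n\times n$ matrix $M$ and $q\in R^n$, the linear complementarity problem LCP$(M,q)$ asks for an $x\in R^n$ with

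$$Mx+q\ge 0,\qquad x\ge 0,\qquad x^T(Mx+q)=0. \tag{1}$$

A point satisfying the two inequalities is *feasible*, and $\bar S(M,q)$ denotes the set of solutions. The matrix $M$ is *copositive* if $x^TMx\ge0$ for all $x\ge 0$. It is *copositive plus* if, in addition,

$$x\ge 0,\quad x^TMx=0\qquad\text{imply}\qquad (M+M^T)x=0. \tag{2}$$

Mangasarian's theorem, Theorem 2 below, characterizes when $\bar S(M,q)$ is nonempty and bounded for a copositive plus $M$.

The proof in [14] imports two substantial results. One is Lemke's theorem [13] that a feasible copositive plus problem is solvable. The other is Doverspike's extension [3] of a theorem of Robinson [17], which supplies the equivalence of conditions (ix) and (xv). The proof also makes five arguments with accumulation points of normalized sequences and several appeals to theorems of the alternative.

Later work offers other routes to parts of the theorem, often in greater generality. Gowda and Seidman [10] treat copositive plus operators on general cones. Gowda and Pang [8] obtain nonempty compact solution sets for copositive problems under an interiority condition on $q$; see also [1, 7]. Flores-Bazán and López [6] study limiting directions of solutions of truncated problems. Stability under arbitrary small perturbations can be obtained from degree theory [5, 9], by bounding the solutions along a homotopy and showing that a degree is nonzero. A bound on *all* solutions of the perturbed problems then requires a separate argument.

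Our starting point is older. Hartman and Stampacchia [11], Karamardian [12] and Moré [15, 16] developed the method of obtaining a solution from an inequality such as

$$(x-z)^T(Mx+q)>0\qquad\text{for } x\ge0,\ \|x\|=r, \tag{3}$$

where $z\ge 0$ and $\|z\|<r$. The closest predecessor of our proof is the use of this method for monotone problems with a strictly feasible point [16]. If $M$ is positive semidefinite and $Mz+q>0$, then (3) holds for large $r$ because $(x-z)^TM(x-z)\ge0$. Copositivity does not give this last inequality, since $x-z$ need not be nonnegative.

We observe that (2) gives (3) nonetheless, through a lower bound that is continuous in the data and, for copositive matrices, monotone in $r$. Continuity yields solvability of the perturbed problems, and monotonicity yields the uniform bound. This is Theorem 1. It replaces both imported results, and the rest of Theorem 2 reduces to substitutions and one separation of convex sets. The contribution is this shortcut; the characterizations themselves are not new.

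Vector inequalities are componentwise, and $x>0$ means that every component is positive. We write $e$ for a vector of ones, $e^j$ for the $j$th coordinate vector, and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. A pair $(\tilde M,\tilde q)$ is *$\varepsilon$-close* if $\max\{\|\tilde M-M\|,\|\tilde q-q\|\}\le\varepsilon$. Three standard facts are used without proof.

* **Brouwer's theorem.** A continuous map of a nonempty compact convex set $K\subset R^n$ into itself has a fixed point.
* **Projection.** The nearest point map $P$ onto such a $K$ is continuous, and $(y-Pv)^T(Pv-v)\ge0$ for all $v\in R^n$ and $y\in K$.
* **Separation.** If a nonempty compact convex set $C\subset R^m$ does not meet the nonpositive orthant, then some $y\ge0$ satisfies $y^Tc>0$ for all $c\in C$.

## 2. Principal Results

The first theorem contains everything we need about the existence of solutions.

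**Theorem 1.** *Let $M$ be copositive plus, and let $z\ge0$ satisfy $Mz+q>0$. There are $r>0$ and $\varepsilon>0$ such that, for every $\varepsilon$-close pair $(\tilde M,\tilde q)$:*

(a) *LCP$(\tilde M,\tilde q)$ has a solution of norm less than $r$;*

(b) *if $\tilde M$ is copositive, all its solutions have norm less than $r$.*

**Proof.** Let $U=\{u\mid u\ge0,\ \|u\|=1\}$. For $t>0$ and $u\in U$ put

$$g_t(u)=t\,u^TMu+u^Tq-z^TMu-\frac{|z^Tq|}{t},$$

and define $\tilde g_t$ in the same way from $(\tilde M,\tilde q)$, keeping $z$ fixed. Expanding the product shows that

$$(x-z)^T(\tilde Mx+\tilde q)\ \ge\ t\,\tilde g_t(u)\qquad\text{for } x=tu. \tag{4}$$

Since $M$ is copositive, $g_t(u)$ is nondecreasing in $t$. For each $u$ it is eventually positive. This is clear if $u^TMu>0$. If $u^TMu=0$, then (2) gives $-z^TMu=u^TMz$, so that

$$\lim_{t\to\infty}g_t(u)=u^T(Mz+q)>0.$$

Thus the relatively open sets $\{u\in U\mid g_t(u)>0\}$ increase with $t$ and cover the compact set $U$. Hence $g_r>0$ on $U$ for some $r>\|z\|$. Fix this $r$. The minimum of $g_r$ on $U$ is positive, and $\tilde g_r\to g_r$ uniformly on $U$ as $(\tilde M,\tilde q)\to(M,q)$. So there is an $\varepsilon>0$ such that

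$$\tilde g_r>0\ \text{ on } U\qquad\text{for every $\varepsilon$-close pair.} \tag{5}$$

Take such a pair and write $F(x)=\tilde Mx+\tilde q$.

(a) Let $P$ be the projection onto $K=\{x\mid x\ge0,\ \|x\|\le r\}$. By Brouwer's theorem some $x\in K$ satisfies $x=P(x-F(x))$, and therefore

$$(y-x)^TF(x)\ge0\qquad\text{for all } y\in K.$$

By (4) and (5), the choice $y=z$ rules out $\|x\|=r$. We may then take $y=x+\delta e^j$ with $\delta>0$ small, for each $j$, and obtain $F(x)\ge0$. Finally $y=0$ gives $x^TF(x)\le0$, so $x$ is a solution.

(b) If $\tilde M$ is copositive, then $\tilde g_t\ge\tilde g_r>0$ on $U$ for all $t\ge r$. By (4), $(x-z)^TF(x)>0$ whenever $x\ge0$ and $\|x\|\ge r$. But a solution has $(x-z)^TF(x)=-z^TF(x)\le0$. □

The fixed point step in (a) is the classical one [4, 11, 15]. The covering step is the familiar argument for Dini's theorem, and letting a large multiple of a nonnegative quadratic form dominate away from its zeros is the idea of the Finsler–Debreu lemma [2].

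We now come to Mangasarian's theorem, with the conditions numbered as in [14].

**Theorem 2** [14]. *Conditions* (i)–(viii) *are equivalent for every $n\times n$ matrix $M$ and every $q\in R^n$. When $M$ is copositive plus, all sixteen conditions are equivalent.*

(i) $Mx+q\zeta>0$ for some $x\ge0$ and some scalar $\zeta\ge0$.

(ii) $Mx+q>0$ for some $x\ge0$.

(iii) $Mx+q>0$ for some $x>0$.

(iv) For every $h\in R^n$ there are $x\ge0$ and $\gamma>0$ with $Mx+q+\gamma h\ge0$.

(v) For some $\delta>0$, LCP$(M,\tilde q)$ has a feasible point whenever $\|\tilde q-q\|\le\delta$.

(vi) For some $\varepsilon>0$, LCP$(\tilde M,\tilde q)$ has a feasible point for every $\varepsilon$-close pair.

(vii) No nonzero $u\ge0$ satisfies $M^Tu\le0$ and $q^Tu\le0$.

(viii) The set $\{u\mid M^Tu\le a,\ q^Tu\le\alpha,\ u\ge0\}$ is bounded, possibly empty, for every $(a,\alpha)\in R^{n+1}$.

(ix) $\bar S(M,q)$ is nonempty and bounded.

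(x) No nonzero $d\ge0$ satisfies $Md\ge0$, $q^Td\le0$ and $(M+M^T)d=0$.

(xi) LCP$(M,q)$ is solvable, and for some (equivalently, each) solution $\bar x$ the following set is bounded:
$$T(\bar x)=\{x\mid Mx+q\ge0,\ x\ge0,\ q^Tx\le0,\ (M+M^T)(x-\bar x)=0\}.$$

(xii) $Mx+M^Tu<q$ for some $x,u\in R^n$ with $x\le u$.

(xiii) For every $h\in R^n$, LCP$(M,q+\gamma h)$ is solvable for some $\gamma>0$.

(xiv) For some $\delta>0$, LCP$(M,\tilde q)$ is solvable whenever $\|\tilde q-q\|\le\delta$.

(xv) For some $\varepsilon>0$, LCP$(\tilde M,\tilde q)$ is solvable for every $\varepsilon$-close pair.

(xvi) For some $\varepsilon>0$ and $\alpha>0$, every $\varepsilon$-close pair with $\tilde M$ copositive plus satisfies $\emptyset\ne\bar S(\tilde M,\tilde q)\subset\{x\mid\|x\|\le\alpha\}$.

Solvability in (xi) is left implicit in [14]. It has to be understood, since otherwise the "each" form would hold vacuously for an infeasible problem.

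**Proof.** First let $M$ be arbitrary. We prove the cycle

$$\text{(iii)}\Rightarrow\text{(vi)}\Rightarrow\text{(v)}\Rightarrow\text{(iv)}\Rightarrow\text{(ii)}\Rightarrow\text{(i)}\Rightarrow\text{(viii)}\Rightarrow\text{(vii)}\Rightarrow\text{(iii)}.$$

(iii) ⇒ (vi): The strict inequality $Mx+q>0$ persists, with the same $x$, under small changes of $M$ and $q$.

(vi) ⇒ (v) ⇒ (iv) ⇒ (ii) ⇒ (i): Take in turn $\tilde M=M$; $\tilde q=q+\gamma h$ with $\gamma>0$ small; $h=-e$; and $\zeta=1$.

(i) ⇒ (viii): Put $p=Mx+q\zeta>0$. Every $u$ in the set satisfies $u\ge0$ and $p^Tu\le x^Ta+\zeta\alpha$, which bounds each component of $u$.

(viii) ⇒ (vii): For $(a,\alpha)=0$ the set is a bounded cone, so it is $\{0\}$.

(vii) ⇒ (iii): The compact convex set $\{(M^Tu,q^Tu)\mid u\ge0,\ e^Tu=1\}$ misses the nonpositive orthant. Separation gives $(x,\zeta)\ge0$ with $u^T(Mx+q\zeta)>0$ for all these $u$, that is, $Mx+q\zeta>0$. Increase every component of $(x,\zeta)$ slightly and divide by the last one.

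Now let $M$ be copositive plus. Whenever (ii) is assumed, $z$ denotes a point with $z\ge0$ and $Mz+q>0$. The following four chains begin and end among (i)–(viii) and pass through all the other conditions:

$$\begin{aligned}
&\text{(ii)}\Rightarrow\text{(xv)}\Rightarrow\text{(xiv)}\Rightarrow\text{(xiii)}\Rightarrow\text{(iv)},
&\qquad&\text{(ii)}\Rightarrow\text{(xi)}\Rightarrow\text{(x)}\Rightarrow\text{(vii)},\\
&\text{(ii)}\Rightarrow\text{(xvi)}\Rightarrow\text{(ix)}\Rightarrow\text{(x)}\Rightarrow\text{(vii)},
&&\text{(ii)}\Rightarrow\text{(xii)}\Rightarrow\text{(x)}\Rightarrow\text{(vii)}.
\end{aligned}$$

(ii) ⇒ (xv) and (xvi): Apply Theorem 1, with $\alpha=r$.

(xv) ⇒ (xiv) ⇒ (xiii) ⇒ (iv): Take $\tilde M=M$, then $\tilde q=q+\gamma h$ with $\gamma>0$ small, and note that solutions are feasible.

(xvi) ⇒ (ix): Take $(\tilde M,\tilde q)=(M,q)$.

(ii) ⇒ (xi), for each solution: A solution exists by Theorem 1. If $\bar x$ is any solution and $x\in T(\bar x)$, then
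$$M^Tx=(M+M^T)\bar x-Mx\le(M+M^T)\bar x+q,\qquad q^Tx\le0,\qquad x\ge0.$$
So $T(\bar x)$ is bounded by (viii), which we know follows from (ii).

(ix) ⇒ (x), and (xi) for some solution ⇒ (x): Let $\bar x$ be any solution and suppose that $d$ violates (x). For $\lambda\ge0$ the point $x=\bar x+\lambda d$ is feasible and satisfies $(M+M^T)(x-\bar x)=0$. Hence $x^TMx=\bar x^TM\bar x$, and
$$0\le x^T(Mx+q)=\lambda q^Td\le0.$$
Thus $x$ is a solution, and $q^Tx=-x^TMx\le0$. The whole ray lies in both $\bar S(M,q)$ and $T(\bar x)$, so neither set is bounded.

(ii) ⇒ (xii): Take $(x,u)=(-z,0)$.

(xii) ⇒ (x): If $d$ violated (x), then $M^Td=-Md$ would give
$$0\le(u-x)^TMd=d^T(Mx+M^Tu)<d^Tq\le0.$$

(x) ⇒ (vii): If $u$ violates (vii), then $0\le u^TMu=u^TM^Tu\le0$. By (2), $Mu=-M^Tu\ge0$, so $d=u$ violates (x). □

The ray computation, the step (x) ⇒ (vii) and the immediate specializations are those of [14]. The separation step is the usual proof of Ville's theorem of the alternative.

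Doverspike's theorem for copositive plus matrices is the equivalence (ix) ⇔ (xv), which has now been proved. The other result imported in [14] follows by a standard closure argument [1]. It was not used above.

**Corollary 1** [13]. *If $M$ is copositive plus and LCP$(M,q)$ has a feasible point, then it has a solution.*

**Proof.** By Theorem 1, LCP$(M,q+\delta e)$ is solvable for every $\delta>0$. The vectors $p$ for which LCP$(M,p)$ is solvable form the union, over $J\subset\{1,\dots,n\}$, of the cones
$$\{w-Mx\mid w\ge0,\ x\ge0,\ w_j=0\text{ for } j\in J,\ x_j=0\text{ for } j\notin J\}.$$
These cones are finitely generated and hence closed. Their finite union is therefore closed and contains $q$. □

The next example, like Example 4 of [14], shows that Theorem 1(b) needs a hypothesis on $\tilde M$. It also explains why $r$ is chosen before the data are perturbed.

**Example 1.** Let $n=1$, $M=0$, $q=\tilde q=1$, $z=0$ and $\tilde M=-\eta$ with $\eta>0$. Then $\bar S(\tilde M,\tilde q)=\{0,1/\eta\}$, so no bound holds for all solutions of all nearby problems. Here $\tilde g_t(1)=1-\eta t$. This is negative for large $t$, but it is positive at any fixed radius once $\eta$ is small, and part (a) needs nothing more.

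**Remark 1.** Theorem 1(b) does not use property (2) for $\tilde M$. Hence, for copositive plus $M$, Theorem 2 remains true when (xvi) is strengthened to cover all $\varepsilon$-close pairs with $\tilde M$ merely copositive. Bounds under copositive perturbations are known; see [1, Section 7.5].

**Remark 2.** Some fixed point or parity argument is to be expected in a proof of Theorem 2. If $M$ has positive entries and $q=-e$, then $M$ is copositive plus and (ii) holds. For a solution $x$, the vector $x/e^Tx$ is a symmetric Nash equilibrium of the symmetric two-person game with cost matrix $M$. Adding a constant to all costs does not change the equilibria, so the theorem contains the existence of a symmetric equilibrium for every finite symmetric two-person game.
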